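# Limiting co-riders in multi-zone ride-pooling: A sharp threshold for the steady states of a queuing network model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-zone queuing network model of Liu and Ouyang, a vehicle carries at most two passengers, but one passenger may meet any number of co-riders in succession. This study asks how many co-riders can be allowed before the service design (idle vehicle counts and zone-level paths) stops determining the steady state of the model. The answer is one. With at most one co-rider per passenger, the steady state is unique for every region, design and demand, and an explicit iteration converges to it geometrically. With any limit of two or more, including the original model, uniqueness fails on suitably constructed demand patterns, even on a single row of zones. There can be exponentially many steady states, and finding one approximately is PPAD-hard. Two steady states of one design can require fleets whose ratio is arbitrarily close to two, and the largest and smallest such fleets are NP-hard to approximate within any constant factor below two. A hypothetical case that can be checked by hand has three steady states under the original equations.

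## 1. Introduction

Ride-pooling services are often planned with steady-state models, which convert a few design decisions into predictions of fleet size and travel time. Daganzo and Ouyang (2019) developed such a model for homogeneous demand, and Daganzo et al. (2020) added detour guarantees. Liu and Ouyang (2022), hereafter LO, extended the approach to many zones. Their algorithm fixes the idle vehicle counts and the zone-level paths, solves a nonlinear system for the vehicle flows, and then derives the rebalancing flows and the fleet size. They leave existence and uniqueness of the solution unproved.

Models of this kind differ in a detail that looks minor. In LO, a passenger whose co-rider has alighted can be matched again. In the network model of Wang et al. (2021), for which those authors establish existence of a solution, each passenger is matched at most once. Shen et al. (2026) also exclude such trip-chaining, and find in a stylized setting that it adds little profit. To our knowledge, nobody has asked how it affects the predictability of the service.

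Several sources of multiple equilibria are already known. In the wild goose chase, long pickup trips allow one fleet size to coexist with different idle counts (Castillo et al., 2017). Travelers' adoption decisions can break spatial symmetry (Wolf et al., 2022), and alternative routing makes loss networks bistable (Gibbens et al., 1990). None of these mechanisms is present in LO's flow equations. Idle counts, demand and paths are fixed there, and pickup times do not appear.

This paper adds to the LO model a limit $R$ on the number of co-riders per passenger, so that LO is the case $R=\infty$. We prove that a steady state always exists, and that it is unique on all instances if and only if $R=1$. This settles LO's existence and uniqueness questions. For each $R\ge2$, we further show that a row of zones can reproduce any logical circuit with feedback, which yields the hardness results.

The argument for $R=1$ uses dominant-diagonal Jacobians in the tradition of Gale and Nikaido (1965). Its sensitivity bound is a steady-state analogue of non-expansiveness in matching queues (Moyal and Perry, 2017; Moyal et al., 2021). Encoding computation in queuing systems is also an established idea (Gamarnik, 2002), and our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022). Yan and Varma (2026) prove hardness of *optimizing* a matching policy. Here the policy is given, and it is hard even to *evaluate* it.

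Section 2 presents the model and the results. Section 3 works through a hypothetical case, and Section 4 concludes. Proofs are in the appendices.

## 2. Methodology

### 2.1 Model Setting

The region is a set $\mathcal K$ of square zones, and the time needed to cross a zone is the unit of time. A *design* consists of an idle vehicle count $u_i>0$ for each zone (LO's $n_{i000}$) and path fractions $\boldsymbol\delta$. These fractions send a vehicle with one passenger to an adjacent zone closer to that passenger's destination.

A new passenger is a *caller*, and a passenger riding alone is a *seeker*. A seeker who is in its destination zone is *local*. The callers of zone $i$ fall into classes. There is one class for each destination $j\ne i$, with rate $\lambda_{ij}$. There is also one for each of the four diagonal directions of intra-zonal travel, with rate $\lambda_{ii}/4$. For a class $c$, let $\lambda_c$ be its rate and $u_c$ the idle count in its origin zone.

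LO's detour rules make the following fractions of seekers suitable for a caller in the same zone.

| Seeker | Inter-zonal caller | Intra-zonal caller |
|---|---|---|
| Not local | 1 if one destination lies on a shortest zone-level path to the other; otherwise 0 | 1 if the directions are aligned; otherwise 0 |
| Local | $1/2$ if the caller's destination is in the same row or column; otherwise $1/4$ | $2/9$ |

After a match, the vehicle goes to the closer destination, where the remaining passenger becomes a seeker. If the destination zones coincide, any fixed rule may decide who alights first.

We add one rule: *a seeker who has already had $R$ co-riders is not suitable for any caller.*

### 2.2 Steady-State Equations

A *leg* is a seeker's uninterrupted ride inside one zone. Its type $\ell$ records the zone, the destination, how the leg began and, for finite $R$, the number of co-riders so far. The leg is *open* if that number is less than $R$. Unless a match occurs, it lasts the time $t_\ell$ used in LO's Eqn. (11):

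| The leg begins upon | Not local | Local |
|---|---|---|
| entering the zone as a seeker | $1$ | $5/6$ |
| pickup by an idle vehicle, or drop-off of a co-rider matched in another zone | $1/2$ | $2/3$ |
| drop-off of a co-rider matched in this zone | $1/3$ | $1/2$ |

Let $\alpha_{\ell c}$ be the suitable fraction from Section 2.1 if $\ell$ is open and lies in the origin zone of $c$, and 0 otherwise. Let $y_c\ge0$ be the rate at which one suitable vehicle receives class-$c$ callers. Idle vehicles then collect these callers at rate $u_cy_c$. A vehicle on leg $\ell$ collects them with hazard $\alpha_{\ell c}y_c$, and its total hazard is $h_\ell=\sum_c\alpha_{\ell c}y_c$.

Given $y$, the legs that a vehicle drives until it is idle again form a finite Markov chain. Let $\phi_\ell(y)$ be the resulting rate at which legs of type $\ell$ begin. By Little's law, the number of vehicles suitable for class $c$ is

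$$N_c(y)=u_c+\sum_\ell\alpha_{\ell c}\,\phi_\ell(y)\int_0^{t_\ell}e^{-h_\ell t}\,dt .$$

A *steady state* is a vector $y\ge0$ such that

$$F_c(y):=y_cN_c(y)=\lambda_c\qquad\text{for all }c. \tag{1}$$

**Proposition 1.** *A steady state exists for every $R$, design and demand. For $R=\infty$, steady states correspond to the nonnegative solutions of LO's Eqns. (4) and (6)–(11), with the net rebalancing flows treated as unknowns.*

Each steady state has a fleet size $M$, computed as in LO's Eqns. (12)–(13). It counts the idle vehicles and those engaged in legs, shared rides, pickups and least-cost rebalancing. We need only two facts about these formulas. A pickup takes time $0.63/\sqrt{N_c}$. The duration of a shared ride or rebalancing trip differs from its zone-level distance by a bounded amount.

### 2.3 One Co-rider

Let $S_c$ be the rate of class-$c$ passengers who never share their vehicle. Let $\Lambda=\sum_c\lambda_c$ and $B=1+\Lambda/u_{\min}$, and let $\lambda_{\min}$ be the smallest positive demand rate.

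**Theorem 1.** *Let $R=1$, and fix any region and design.*

*(a) Every demand vector has exactly one steady state.*

*(b) The steady states of any two demand vectors satisfy $\sum_c|S_c-S'_c|\le\sum_c|\lambda_c-\lambda'_c|$.*

*(c) Starting from $y_c=\lambda_c/u_c$, the iteration*

$$y_c\leftarrow y_c+\frac{\lambda_c-F_c(y)}{(1+B)u_c}$$

*converges to the steady state $y^*$. Each step multiplies $\sum_cu_c|y_c-y_c^*|$ by at most $1-\lambda_{\min}/(12B^3u_{\max})$.*

By part (b), one more request per hour changes the solo flows of the entire region by at most one passenger per hour. Part (c) takes polynomially many steps when the positive parameters and their reciprocals are polynomially bounded. Appendix A proves Proposition 1 and Theorem 1.

### 2.4 Two or More Co-riders

A *corridor* is a single row of zones. It offers no path choice, and a non-local seeker is compatible with an inter-zonal caller exactly when they travel the same way.

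**Theorem 2.** *Fix $R\in\{2,3,\dots,\infty\}$, and consider corridors with two idle vehicles in each zone.*

*(a) For each $r\ge1$, the corridor with $1454r$ zones has a nonempty open set of strictly positive demand matrices, each of which has at least $2^r$ steady states.*

*(b) It is PPAD-hard to find $y\ge0$ with $|F_c(y)-\lambda_c|\le\lambda_c/(100|\mathcal K|^2)$ for all $c$.*

*(c) For each constant $\rho\in(1,2)$, some corridor and demand have two steady states whose fleet sizes differ by a factor greater than $\rho$. It is NP-hard to approximate the largest steady-state fleet size within a factor $\rho$, and likewise the smallest.*

*Parts (b) and (c) hold for integer demand rates bounded by a polynomial in $|\mathcal K|$.*

The factor two cannot be exceeded by the flows across zone boundaries. Least-cost rebalancing never sends empty vehicles both ways across a boundary of a corridor, since exchanging their targets would be cheaper. The vehicle flow in each direction therefore lies between one half and all of the larger passenger flow across that boundary.

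#### 2.4.1 Relays and gates

The mechanism is easiest to describe informally, when idle vehicles are few. Suppose a stream of seekers with rate $f$ passes a zone whose callers have rate $\lambda>f$ and travel farther. The stream collects $f$ of these callers. The others pair among themselves and fill $(\lambda-f)/2$ new vehicles.

When the original seekers alight, the stream reappears at rate $f$ with new passengers, each of whom has had only one co-rider. We call such a zone a *relay*. If $R\ge2$, one stream can pass arbitrarily many relays and alter the output of every one. This is the amplification that $R=1$ prevents.

The new vehicles eventually carry local seekers, who can accept callers in either direction. Suppose they reach a zone at rate $z$, and that zone has callers at rate $\mu$. Seekers then leave it only if $2z>\mu$. We call such a zone a *gate*. Relays provide gain, while gates provide thresholds and changes of direction.

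#### 2.4.2 Corridor layout

Take a directed graph $(V,E)$ in which every vertex has an incoming arc, and give each arc $e$ a threshold $\theta_e\in\{2/5,4/5\}$. For a vertex $v$ with in-degree $d^-$ and out-degree $d^+$, put $K=2+240d^+$. Create two blocks of zones for $v$, listed from west to east:

- a west block $G,\ U,\ O_1,\ D_0,\ O_2$;
- an east block consisting of $D_1$, then $O_{s+1},W_s,D_s$ for $s=2,\dots,K-1$, and finally $D_K$.

The corridor lists all west blocks and then all east blocks. It has $m=7|V|+720|E|$ zones. Allocate 240 of the indices $s\in\{2,\dots,K-1\}$ to each outgoing arc $e=(v,v')$. The demand belonging to $v$ is as follows.

| Origin | Destination | Direction | Rate | Role of the origin |
|---|---|---|---|---|
| $G$ | $D_0$ | east | $\mu_v=480d^-+1$ | gate |
| $O_1$ | $D_1$ | east | $1$ | limiter |
| $O_s$, $2\le s\le K$ | $D_s$ | east | $2$ | relay |
| $D_s$, $2\le s<K$ | $U$ of $v'$ | west | $2-\theta_e$ | gate |
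| $W_s$, $2\le s<K$ | $G$ of $v'$ | west | $2$ | relay |

There is no other demand. Each zone thus has at most one class with demand, and we index $y$ by zones. Choose $0<\eta\le1/(100m)$ and give every zone the idle count $u=\eta^2/(4m^2)$. Multiplying all demands and idle counts by one factor does not change the solutions of (1), so $u$ can afterwards be rescaled to 2.

**Proposition 2.** *Let $R\ge2$. Suppose $F(y)$ is within $\eta$ of each listed rate and is zero for all other classes. Then there are flows $f_v$, with $|f_v-(1-2uy_{O_1(v)})|\le3\eta$, such that:*

*(i) if $f_w\ge\theta_e$ for every arc $e=(w,v)$, then $f_v\le3\eta$ ($v$ is* off*);*

*(ii) if $f_w\le\theta_e-1/5$ for some arc $e=(w,v)$, then $f_v\ge1-3\eta$ ($v$ is* on*).*

*Conversely, call $\chi\in\{0,1\}^V$ a* Boolean solution *if $\chi_v=0$ exactly when $\chi_w=1$ for all in-neighbors $w$ of $v$. For each Boolean solution there is an exact steady state in which $v$ is on if $\chi_v=1$ and off if $\chi_v=0$.*

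Each vertex therefore computes the NAND of its inputs. Appendix B proves Proposition 2, and Appendix C deduces Theorem 2.

## 3. Numerical Analysis

### 3.1 Hypothetical Case

For the original model ($R=\infty$), a second row of zones permits an example that reduces exactly to two equations. Take 2 rows and 50 columns, with two idle vehicles per zone. As in LO's hypothetical case, let zones have side 5 km and let the speed be 25 km/hr, so the unit of time is 0.2 hr.

In the south row, each of columns $26,28,\dots,48$ sends 2,000 trips/hr to its eastern neighbor. Each of columns $27,29,\dots,49$ sends 1,000 trips/hr to the northwest corner. The demand in the north row is obtained by rotating the region through $180^\circ$. Seekers bound for the other row change rows first.

Let $f$ be the flow of long-distance seekers entering column 26 of the south row. Any of them who collects a short-distance caller is a seeker again in the next zone. All twelve short-trip origins in that row therefore see the same flow $f$. In each of them, (1) reads

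$$400=f(1-e^{-x})+2x\,(2-e^{-x/2}), \tag{2}$$

where $x$ is that zone's value of $y$.

In the next zone, local legs begin at rate $z=2x$. Of these, $\sigma=2xe^{-x/2}$ have duration $5/6$ and the rest have duration $2/3$. That zone's callers travel diagonally, so local seekers have hazard $y/4$, and the eastbound stream is incompatible with them. Hence

$$200=a\,(2-e^{-y/3})+2y\,(2-e^{-y/2}),\qquad a=(z-\sigma)(1-e^{-y/6})+\sigma(1-e^{-5y/24}). \tag{3}$$

The zone sends $\psi(f)=ae^{-y/3}+2ye^{-y/2}$ seekers to the other row.

The right sides of (2) and (3) increase strictly from 0 to $\infty$ in $x$ and $y$, respectively. So $\psi$ is well defined and continuous, with $0\le\psi\le200$. Steady states correspond to eastbound and westbound flows that satisfy

$$f_{\rm E}=12\,\psi(f_{\rm W}),\qquad f_{\rm W}=12\,\psi(f_{\rm E}). \tag{4}$$

### 3.2 Three Steady States

If $f\le30$, then (2) gives $z\ge185$. At $y=4.8$, the right side of (3) is at least

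$$185(1-e^{-0.8})(2-e^{-1.6})+9.6(2-e^{-2.4})>201 .$$

Thus $y<4.8$. This gives $e^{-y/3}>0.2$ and $a(2-e^{-y/3})>180$, so $\psi(f)>180\cdot0.2/1.8=20$.

If $f\ge240$, then (2) gives $z<81$. At $y=11$ we have $a<0.9z$, so the right side of (3) is below 190. Thus $y>11$, and $\psi(f)\le81e^{-11/3}+22e^{-11/2}<2.5$.

The right side of (4) therefore maps $[240,2400]\times[0,30]$ into itself, and Brouwer's theorem gives a steady state there. It has at least 1,200 long-distance seekers per hour eastbound and at most 150 westbound, although demand and design are symmetric. Its rotation is a second steady state. The intermediate value theorem gives a third, with $f_{\rm E}=f_{\rm W}$. All three meet LO's requirement that $N_c>1$.

## 4. Conclusion

In the multi-zone model, idle counts and paths always determine the steady state when each passenger has at most one co-rider. Once a second co-rider is allowed, a stream of vehicles can influence many matches without being used up. The system-wide cost then need not be a function of the design, and the value returned by a root finder can depend on its initial guess.

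These results concern the analytical equations, and the demand patterns in Theorem 2 and Section 3 are constructed for the purpose. They do not imply that LO's Chicago instance has several solutions. They also leave open what happens when rebalancing flows are prescribed instead of derived. Future work could identify demand patterns for which repeated matching preserves uniqueness, and study how long the underlying stochastic system stays near each steady state.

## Appendix A. Vehicle Flows, and Proofs of Proposition 1 and Theorem 1

### A.1 Proposition 1

From any leg, there is a positive probability that the seeker reaches its destination with no further match. The chain of legs is therefore absorbing. Its linear flow equations have a unique solution $\phi(y)$, which is continuous in $y$. Since $N_c\ge u_c$, the continuous map

$$T_c(y)=\lambda_c/N_c(y)$$

sends $\prod_c[0,\lambda_c/u_c]$ into itself. Brouwer's theorem gives a steady state.

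Now let $R=\infty$. All legs in zone $i$ with destination $k$ have a common hazard $h_{ik}$. Given a solution of LO's equations, put $y_c=\lambda_c/N_c$. Their Eqns. (10), (4.2), (4.4) and (4.7) give the pickup rates of Section 2.2, together with $a_{i0k0}=h_{ik}n_{i0k0}$. Their Eqns. (11), (4.3), (4.5), (4.6) and (4.8) give

$$h_{ik}n_{i0k0}=\sum_\ell\phi_\ell\,(1-e^{-h_{ik}t_\ell}),$$

where the sum is over those legs and $\phi_\ell$ denotes their starting rates.

Their Eqns. (4.9), (6) and (7) route the matched and unmatched vehicles exactly as the chain does. Hence $\phi=\phi(y)$, and their Eqns. (8)–(9) become (1). The same formulas turn a solution of (1) into a solution of their equations. Their Eqn. (4.1) only defines the net rebalancing flows.

Two conventions are needed only when some demands vanish. We read $a_{i0k0}/n_{i0k0}$ as $h_{ik}$ when $n_{i0k0}=0$, and we obtain $n_{i0k0}$ from Little's law when $h_{ik}=0$. ∎

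### A.2 Theorem 1

When $R=1$, the only open legs belong to passengers who were collected by idle vehicles and have not yet been matched. Use the variables $s_c=u_cy_c$. Let $Q_{bc}(s)$ be the probability that such a passenger of class $b$ is matched with a class-$c$ caller. Let $Q_{b0}(s)$ be the probability of no match. Then

$$F_c=s_c+\sum_bs_bQ_{bc},\qquad S_c=s_cQ_{c0},\qquad Q_{b0}+\sum_cQ_{bc}=1 .$$

Condition on the passenger's path, whose distribution does not depend on $s$. Let $\alpha_c(t)$ be the suitable fraction at time $t$ along this path, taken as zero after arrival. Put $H(t)=\int_0^t\sum_c\alpha_c(t')y_c\,dt'$. Then

$$Q_{bc}=\mathbb E\int_0^\infty\alpha_c(t)\,y_c\,e^{-H(t)}dt,\qquad Q_{b0}=\mathbb E\,e^{-H(\infty)} .$$

Thus $Q_{bd}$ is nonincreasing in $s_c$ for every $d\ne c$, including $d=0$. For such $d$, put $\Delta_{dc}=-\sum_bs_b\,\partial Q_{bd}/\partial s_c\ge0$.

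The Jacobian $J=\partial F/\partial s$ has entries

$$J_{dc}=Q_{cd}-\Delta_{dc}\quad(d\neq c),\qquad J_{cc}=1+Q_{cc}+\Delta_{0c}+\sum_{d\ne c}\Delta_{dc},$$

where sums over $d$ run over classes. Consequently,

$$J_{cc}-\sum_{d\ne c}|J_{dc}|\ \ge\ 2Q_{cc}+\gamma_c,\qquad\text{where }\gamma_c:=Q_{c0}+\Delta_{0c}>0. \tag{A.1}$$

Column $c$ of $\partial S/\partial s$ has absolute sum at most $\gamma_c$. Average both Jacobians over the segment from $s$ to $s'$, and let $\bar\gamma_c>0$ be the average of $\gamma_c$. The triangle inequality gives

$$\|F(s)-F(s')\|_1\ \ge\ \sum_c\bar\gamma_c|s_c-s'_c|\ \ge\ \|S(s)-S(s')\|_1 .$$

With Proposition 1, this proves (a) and (b).

For (c), discard the classes without demand and work in the box $\prod_c[\lambda_c/B,\lambda_c]$. A path spends at most one unit of time in each zone. In this box we therefore have $1\le N_c/u_c\le B$ and $\partial Q_{bc}/\partial s_c\le1/u_c$. The latter bound gives $J_{cc}\le1+B$.

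Put $\omega=1/(1+B)$. The updated value $s_c+\omega(\lambda_c-s_cN_c/u_c)$ is a convex combination of $s_c$ and $\lambda_cu_c/N_c$, so the box is invariant. By (A.1), column $c$ of $I-\omega J$ has absolute sum at most $1-2\omega Q_{cc}$.

The first leg of a class-$c$ passenger lasts at least $1/2$ unless it is interrupted. On that leg, $\alpha_c\ge2/9$ and the total hazard is at most $B$. Hence

$$Q_{cc}\ge\frac{2y_c}9\int_0^{1/2}e^{-Bt}dt\ge\frac{y_c}{12B}\ge\frac{\lambda_{\min}}{12B^2u_{\max}} .$$

Since $2\omega\ge1/B$, part (c) follows. ∎

## Appendix B. Flows in the Corridor, and Proof of Proposition 2

In this appendix, the caller rate of a zone means its actual value $F_c(y)$. The notation $x=x'\pm\varepsilon$ means $|x-x'|\le\varepsilon$.

### B.1 Regular and stray vehicles

A vehicle becomes *stray* when it leaves a relay with a single passenger, in the direction of that relay's callers. It remains stray until it next begins a local leg. Other vehicles are *regular*. This flag can be added to the state of the Markov chain, so all flows below are well defined.

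A stray vehicle collects only passengers who are going its way. It therefore enters each zone at most once while stray, and takes at most one caller there.

By induction over a vehicle's legs, regular non-local seekers occur only in the following zones. Primes denote zones of the head of the corresponding arc.

| Trip | Zones |
|---|---|
| $G\to D_0$ | $G,\ U,\ O_1$ |
| $O_s\to D_s$, $s\ge1$ | $O_s,\ D_{s-1}$, and $O_{s+1}$ if $s<K$ |
| $D_s\to U'$ | $D_s,\ W_s$ |
| $W_s\to G'$ | $W_s,\ U'$ |

To see this, note that such a seeker has only two possible kinds of match. It may meet a caller of its own class in its origin zone, after which both ride to their destination zone. It may also meet the farther-going caller of the next limiter or relay, after which it alights first. That caller then becomes a seeker in a zone listed in the table. An unmatched seeker who leaves its listed zones becomes local or stray.

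In particular, every regular non-local seeker has had at most one co-rider, so its legs are open.

Regular vehicles begin local legs at gates in only two ways:

- At $D_s$ with $1\le s<K$, they bring two passengers who both boarded at $O_s$.
- At $G'$, they come from some $W_s$, either with two of its callers or after dropping a passenger at $U'$.

The remaining passenger has had exactly one co-rider in each case, so these legs are open too. We will not need to know whether the legs of stray vehicles are open. The argument therefore covers every $R\ge2$.

### B.2 Relays and limiters

Consider a relay or limiter with caller rate $\lambda$. It is nobody's destination, so it has no local seekers. Regular seekers enter in the callers' direction at rate $A$ and are matched at rate $a=A(1-e^{-y})$. Stray vehicles take callers at rate $\kappa$.

Of the $uy$ callers collected by idle vehicles, $\sigma=uye^{-y/2}\le u$ leave alone, and $p=uy-\sigma$ are joined by a second caller. Thus

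$$\lambda=a+\kappa+2p+\sigma. \tag{B.1}$$

We claim that

$$\min(A,\lambda-\kappa)-\sqrt{uA}\ \le\ a\ \le\ A. \tag{B.2}$$

Indeed, $t=\min(A,\lambda-\kappa)-a$ is at most $Ae^{-y}$ and at most $2uy$. If $t>0$, then $t^2\le2uAye^{-y}\le uA$.

At every relay, $A\le8/5+\eta$. At $W_s$ and $O_2$, this holds because $A$ is bounded by the rate of the entering class. At $O_{s+1}$ with $s\ge2$, $A$ equals the value of $a$ at $O_s$.

Suppose stray vehicles enter a relay in its callers' direction at rate at most $\eta$. Then $\lambda-\kappa\ge A$. By (B.2), the relay creates new stray vehicles at rate

$$A-a+\sigma\le\sqrt{2u}+u\le2\sqrt u=\eta/m. \tag{B.3}$$

There are fewer than $m$ relays. Induction from west to east, and separately from east to west, shows that (B.3) holds at all of them. It also shows that **stray vehicles enter any zone at rate at most $\eta$ in each direction**.

### B.3 Gates

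Consider a gate with caller rate $\mu$, in which open local legs begin at rate $z$. Put $q=1-e^{-y/3}$. These legs have hazard $y/2$ and duration at least $2/3$, so they are matched at a rate $a$ with $zq\le a\le z$.

Let $g$ and $p$ be the rates at which regular vehicles leave with one and with two of the gate's callers. Let $\kappa\le\eta$ again be the rate of callers taken by stray vehicles. Then

$$g=ae^{-y/3}+uye^{-y/2},\qquad g+p=a+uy,\qquad \mu=\kappa+g+2p. \tag{B.4}$$

For $\mu\le m$, we have the following bounds, the last two for $z>0$:

$$g\le(2z-\mu+\eta)^++\eta,\qquad g\ge\frac{\mu(2z-\mu)}{6z}-\eta,\qquad p\le\frac{3\mu^2}{2z}. \tag{B.5}$$

*First bound.* By (B.4), $g=\kappa+2a+2uy-\mu$. So $t=g-(2z-\mu+\eta)^+$ is at most $2uy$. Also $t\le g\le\mu e^{-y/3}$. If $t>0$, then $t^2\le6u\mu/e\le\eta^2$.

*Second bound.* We have $\mu\ge a(1+q)\ge zq(1+q)\ge z(3q-1)$. Hence $e^{-y/3}=1-q\ge(2z-\mu)/(3z)$. Moreover, $a\ge(\mu-\kappa)/2-uy$. Therefore

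$$g\ge ae^{-y/3}\ge\frac\mu2e^{-y/3}-\frac\eta2-\frac{3u}e\ge\frac{\mu(2z-\mu)}{6z}-\eta .$$

*Third bound.* We have $p\le\mu(1-e^{-y/2})\le3\mu q/2$, and $q\le a/z\le\mu/z$.

### B.4 Implications (i) and (ii)

Let $g_v$ be the value of $g$ at the gate $G$ of $v$. Define $f_v$ as the flow of regular seekers into its zone $O_2$ from the west. It equals $a+\sigma$ at $O_1$.

By (B.1), $f_v=\lambda-\kappa-2uy+2\sigma=1-2uy_{O_1}\pm3\eta$, as stated in the proposition. By (B.2),

$$\min(g_v,1)-3\eta\le f_v\le g_v+\eta. \tag{B.6}$$

Take an arc $e=(w,v)$ and one of its indices $s$. By (B.3), the matched flow at the relay $O_s$ of $w$ lies in $[f_w-\eta,f_w]$. Open local legs at $D_s$ come from the flow $p$ out of $O_s$, plus at most $\eta$ from stray vehicles. So (B.1) gives, at $D_s$,

$$2z=2-f_w\pm4\eta,\qquad 2z-\mu=\theta_e-f_w\pm5\eta,\qquad z\le\mu .$$

By (B.5), the output of this gate satisfies

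$$f_w\ge\theta_e\ \Rightarrow\ g\le7\eta,\qquad\quad f_w\le\theta_e-\tfrac15\ \Rightarrow\ g\ge\tfrac16\left(\tfrac15-5\eta\right)-\eta\ge\tfrac1{40}. \tag{B.7}$$

The relay $W_s$ has $A=g$. It supplies local legs to the gate $G$ of $v$ at rate $a+p$. By (B.1) and (B.3), $2(a+p)=2+g\pm4\eta$.

There are $n=240d^-\le m/3$ such relays for $v$, and $\mu_v=2n+1$. Allowing for stray arrivals, we obtain at $G$

$$\xi:=2z-\mu=\sum g-1\pm(4n+3)\eta, \tag{B.8}$$

where the sum is over the $n$ gates that feed $v$.

Under the hypothesis of (i), (B.7) gives $\xi\le-1+(11n+3)\eta\le-1/2$. Then (B.5) gives $g_v\le\eta$, and (B.6) shows that $v$ is off.

Under the hypothesis of (ii), 240 terms of the sum are at least $1/40$, so $\xi\ge4$. Since $\mu\ge480$, (B.5) gives

$$g_v\ge\frac{\mu\xi}{3(\mu+\xi)}-\eta\ge1,$$

and (B.6) shows that $v$ is on.

### B.5 Realizing a Boolean solution

Let $Y=1/(8u)$. Modify the map $T$ of Appendix A.1 by replacing $T_c$ with $\max(Y,T_c)$ at the gate $G$ of each vertex with $\chi_v=0$. The modified map sends the same box into itself.

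Let $y$ be any of its fixed points. Then $F_c(y)=\lambda_c$, except that $F_c(y)\ge\lambda_c$ at the modified gates. The caller rates of these gates play no role in Appendices B.1 and B.2, in (B.7), or in the upper bound of (B.6). Also, (B.8) holds with the nominal rate $\mu_v$ in place of $\mu$.

At a modified gate, $uy\le\mu_v\le m$. The rate $z$ is at most the demand destined for that gate, which is also at most $m$. By (B.4),

$$g_v\le2me^{-Y/3}\le6m/Y\le\eta .$$

So every vertex with $\chi_v=0$ is off. Every vertex with $\chi_v=1$ has an unmodified gate and an in-neighbor that is off, so it is on by the proof of (ii).

All in-neighbors of a vertex with $\chi_v=0$ are therefore on. Then (B.7) and (B.8) give $2z\le\mu_v-1/2$ at its gate. By (B.4),

$$\mu_v\le F_c(y)\le\eta+2z+2uy .$$

Hence $2uy\ge1/2-\eta$, and so $y>Y$. The modification is strictly inactive, and $y$ is a steady state. ∎

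## Appendix C. Circuits and Fleet Sizes, and Proof of Theorem 2

Thresholds that are not specified may be chosen freely. An on vertex meets the hypothesis of (i) for either threshold, and an off vertex meets that of (ii).

### C.1 Part (a)

Take $r$ disjoint directed 2-cycles. Then $m=1454r$, and there are $2^r$ Boolean solutions.

Fix one of them. Let a sequence of demand matrices converge to the constructed one, with positive entries allowed everywhere. For each matrix far enough along the sequence, the modified map of Appendix B.5 has a fixed point. By compactness and continuity of $N$, every limit point of these fixed points is a fixed point of the unperturbed modified map.

At such a limit point the modification is strictly inactive, and $1-2uy_{O_1(v)}=\chi_v\pm6\eta$. It follows that every demand matrix in some neighborhood has a steady state with $|1-2uy_{O_1(v)}-\chi_v|<1/2$ for all $v$. These steady states are distinct for distinct $\chi$. Intersecting the $2^r$ neighborhoods with the strictly positive matrices proves (a).

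### C.2 Part (b)

In Pure-Circuit, every node is the output of exactly one logical gate. One must assign values in $\{0,1,\bot\}$ that satisfy two kinds of constraints.

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Create a vertex for each node. For NOR, draw arcs from both inputs to the output. For PURIFY with input $w$, add vertices $w_1,w_2$, with arcs from $w$ of thresholds $2/5$ and $4/5$, respectively. Draw an arc from $w_1$ to the first output and from $w_2$ to the second.

Take $\eta=1/(100m)$. All rates are at most $m$ before rescaling, so Proposition 2 applies to any $y$ as in part (b).

Assign a node the value 1 if $1-2uy_{O_1}\le1/10$, the value 0 if $1-2uy_{O_1}\ge9/10$, and $\bot$ otherwise. Off vertices receive 1, and on vertices receive 0. Conversely, the value 1 implies $f\le1/5$, and the value 0 implies $f\ge4/5$.

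The NOR constraints now follow from (i) and (ii). Applying these implications twice shows that PURIFY copies an input in $\{0,1\}$. For an arbitrary input, either $f_w\ge2/5$ and $w_1$ is off, or $f_w\le3/5$ and $w_2$ is on. So at least one output lies in $\{0,1\}$.

Multiplying by $2/u=8m^2/\eta^2$ gives two idle vehicles per zone and polynomially bounded integer demands. This proves (b).

### C.3 Part (c)

**Attaching a long trip.** Suppose the graph has a vertex $o$ with no outgoing arcs. Place its east block first among the east blocks. Fix a small $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and take $\eta=\varepsilon^2/(100m)$.

Add $L=m^2/\varepsilon^2$ zones at the west end, each with idle count $u$; here $m$ still counts the original zones. Add demand at rate $\varepsilon$ from the zone $D_1$ of $o$ to the westernmost zone.

No zone west of this $D_1$ has westbound callers. The new passengers therefore take no callers from other classes and create no stray vehicles. Appendix B remains valid, with this $D_1$ as one more gate.

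By (B.1) at the limiter of $o$, this gate has $2z=1-f_o\pm2\eta$. Let $p$ be its output of pairs. Loaded vehicles cross the added zones at rate $X=\varepsilon-p\in[\varepsilon/2,\varepsilon]$. There are two cases of interest.

- If $o$ is on, then $2z\le5\eta$. By (B.5), $g\le\eta$, and then (B.4) gives $X\le\varepsilon/2+\eta$.
- If $o$ is off, then $z\ge3/8$. By (B.5), $p\le4\varepsilon^2$, so $X\ge\varepsilon(1-4\varepsilon)$.

**Fleet size.** Rescale by $2/u$. Then $N_c\ge2$, so pickup times are bounded. Each vehicle that crosses the added zones must be rebalanced back across them. All other driving takes $O(m)$ time per passenger, and the total demand before rescaling is $O(m)$. Hence

$$\frac u2\,M=(2X+u)L+O(m^2)=\begin{cases}\varepsilon L\,(1+O(\varepsilon))&\text{if }o\text{ is on},\\[2pt] 2\varepsilon L\,(1+O(\varepsilon))&\text{if }o\text{ is off},\end{cases} \tag{C.1}$$

with absolute implied constants. Choose $\varepsilon$ so that the ratio of the two cases exceeds $\rho$. A 2-cycle with one arc to $o$ has Boolean solutions with both values of $\chi_o$. This proves the first assertion of (c).

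**Hardness.** Take a 3-SAT formula and build a graph as follows.

1. For each variable, create a 2-cycle and select one of its vertices, $w$.
2. Attach $w_1,w_2$ to $w$ as in Appendix C.2, and add a vertex $w_3$ with an arc from $w_1$. Call $w_2$ the *detector* of the positive literal and $w_3$ that of the negative literal.
3. For each clause, create a vertex with arcs from the detectors of its literals.
4. Draw arcs from all clause vertices to $o$.

In any steady state, declare a variable true if $f_w\ge1/2$. By (i) and (ii), the detector of every false literal is on. If the formula is unsatisfiable, some clause vertex is therefore off, and $o$ is on. This holds in every steady state.

If the formula is satisfiable, a satisfying assignment extends to a Boolean solution with $\chi_o=0$. Some steady state then has $o$ off.

By (C.1), approximating the largest fleet within a factor $\rho$ decides satisfiability. For the smallest fleet, add a vertex with a single arc from $o$ and attach the long trip to that vertex instead. This exchanges on and off. In both reductions, the rescaled demands are polynomially bounded integers. ∎

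## References

Castillo, J.C., Knoepfle, D., Weyl, G., 2017. Surge pricing solves the wild goose chase. *Proceedings of the ACM Conference on Economics and Computation*.

Daganzo, C.F., Ouyang, Y., 2019. A general model of demand-responsive transportation services: From taxi to ridesharing to dial-a-ride. *Transportation Research Part B* 126.

Daganzo, C.F., Ouyang, Y., Yang, H., 2020. Analysis of ride-sharing with service time and detour guarantees. *Transportation Research Part B* 140.

Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T., 2022. Pure-Circuit: Strong inapproximability for PPAD. *Proceedings of FOCS*. arXiv:2209.15149.

Gale, D., Nikaido, H., 1965. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* 159.

Gamarnik, D., 2002. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27.

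Gibbens, R.J., Hunt, P.J., Kelly, F.P., 1990. Bistability in communication networks. In *Disorder in Physical Systems*. Oxford University Press.

Liu, Y., Ouyang, Y., 2022. Planning ride-pooling services with detour restrictions for spatially heterogeneous demand: A multi-zone queuing network approach. arXiv:2208.02219.

Moyal, P., Bušić, A., Mairesse, J., 2021. A product form for the general stochastic matching model. *Journal of Applied Probability* 58. arXiv:1711.02620.

Moyal, P., Perry, O., 2017. On the instability of matching queues. *Annals of Applied Probability* 27.

Shen, Y., Chen, J., Yan, J., Yan, C., 2026. On-trip matching and pricing for shared rides. arXiv:2604.17552.

Wang, J., Wang, X., et al., 2021. Predicting the matching probability and the expected ride/shared distance for each dynamic ridepooling order: A mathematical modeling approach. *Transportation Research Part B* 154.

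Wolf, H., Storch, D.-M., Timme, M., Schröder, M., 2022. Spontaneous symmetry breaking in ride-sharing adoption dynamics. *Physical Review E* 105. arXiv:2103.16891.

Yan, C., Varma, S.M., 2026. Impatience makes matching NP-hard. arXiv:2611.20234.
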